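# Limits of zeroth-order parallel sampling with few rounds per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-slice samplers spend a few parallel rounds of $m$ target evaluations on building each proposal. We ask how much any Markov chain can gain from such rounds. We consider exactly invariant kernels on $\mathbb R^d$ whose candidates are computed from $k$ adaptive rounds of $m$ evaluations, placed anywhere. The accept–reject step is arbitrary and its cost is not counted. Our results hold up to logarithmic factors, for fixed $k$ and for $m$ at most polynomial in $d$. First, for every such method there is a smooth, strongly log-concave target with condition number at most three on which the gain in spectral gap over random-walk Metropolis is at most
$$\min\{m,\ m^{1/2}d^{1/2-1/(4k)},\ d^{1-1/(2k+1)}\}.$$
Second, at fixed condition number, we construct proposals that attain this bound for all $m$ when $k=1$, and for all $k$ when $m\le d^{(k+1)/(k+2)}$ or $m\ge d$. In this model, the best speed-up that one round can buy is therefore $\min\{m,m^{1/2}d^{1/4},d^{2/3}\}$, with transitions at $m=d^{1/2}$ and $m=d^{5/6}$.

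**Keywords:** Markov chain Monte Carlo; Parallel computing; Oracle lower bounds; Spectral gap; Gaussian random fields; Picard iteration

## 1 Introduction

A Markov chain Monte Carlo algorithm with $m$ processors can use them to choose among candidates or to construct them. For smooth and strongly log-concave targets, choosing among $m$ random-walk candidates improves on random-walk Metropolis (RWM) by a poly-logarithmic factor at most (Pozza and Zanella, 2025). Construction is more effective. Pozza and Zanella (2026) use each parallel round to compute $m$ directional derivatives, and move within the corresponding random slice. With a suitable sampler on the slice they obtain a speed-up of order $m^{1/2}$, whereas zeroth-order optimization gains a factor $m$. Their practical algorithms, random-slice MALA and HMC, use one round per leapfrog step.

Many other designs have the same cost. The evaluations could be spread along a path, the proposal could be non-Gaussian, and the chain could be non-reversible. In this paper we bound the speed-up of all these designs at once, and we determine it, up to logarithmic factors, when each proposal uses one round.

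### 1.1 Contributions of the paper

Section 2 defines the class of samplers. Each is a Markov chain on $\mathbb R^d$ that leaves the target invariant and builds its candidates in $k$ rounds, with $k$ fixed. Selection among the candidates is free of charge.

Section 3 contains the main result, Theorem 1, which bounds the worst-case spectral gap and expected squared jump of every sampler in the class. Up to logarithmic factors, a linear speed-up is impossible beyond $m=d^{1-1/(2k)}$, and no polynomial number of processors gives a gap larger than $d^{-1/(2k+1)}$.

Section 4 constructs proposals that use only function values and attain the bound in the ranges listed in the abstract (Theorem 2). For one round and a fixed condition number $\kappa\ge3$, the two theorems give the following picture, up to logarithmic factors.

| Processors | Best worst-case speed-up over RWM |
|---|---|
| $1\le m\le d^{1/2}$ | $m$ |
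| $d^{1/2}\le m\le d^{5/6}$ | $m^{1/2}d^{1/4}$ |
| $d^{5/6}\le m\le d^{O(1)}$ | $d^{2/3}$ |

Theorem 2 shows that Theorem 1 is sharp within its model. We do not claim that the acceptance ratio of the new proposals is cheap to compute. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

### 1.2 Previous work on the limits of parallel sampling

The closest result is that of Pozza and Zanella (2025), from whom we take the convention of an arbitrary selection rule. Their poly-logarithmic bound concerns Gaussian random-walk candidates, which use no information on the target. Known polynomial limitations of informed proposals concern specific algorithms. They include MALA, whose warm-start mixing time is of order $d^{1/2}$ (Chewi et al., 2021; Wu et al., 2022), and the naive zeroth-order MALA in Theorem 1 of Pozza and Zanella (2026). On the positive side, Qin (2026) obtains a gap of order $d^{-1/2}$, up to logarithms, for MALA with a random step size. Grazzi and Zanella (2025) parallelize RWM with linear speed-up for $m\lesssim d^{1/2}$, under a Lipschitz condition on the Hessian.

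For unrestricted algorithms the obstructions are much weaker. With polynomially many processors, poly-logarithmically many rounds suffice (Anari et al., 2024), and order $\log d$ rounds are necessary (Dogariu, 2026). At condition number two and constant accuracy, $d^{o(1)}$ gradient evaluations suffice (OpenAI, 2026), although poly-logarithmically many do not (Zhou and Suzuki, 2026). These lower bounds are all subpolynomial in $d$. Theorem 1 shows that returning to stationarity every $k$ rounds, with no memory beyond the current state, has a polynomial cost.

Our hard targets use smooth gates to reveal information sequentially. This idea descends from Nemirovski (1994) and Carmon et al. (2020), and Dogariu (2026) applies it to parallel sampling. The closest construction is that of Zhou and Suzuki (2026), who use gated and truncated Gaussian fields that take unusual values at typical points of the target. Generating the state together with the target is the planting method; see Achlioptas and Coja-Oghlan (2008). What is new here is the calibration of the fields to the length of a single jump, and the use of invariance to extract the dependence on $m$.

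Our proposals are based on Picard iteration for Langevin dynamics (Shen and Lee, 2019; Anari et al., 2024), where the exponent $2k+1$ arises from the standard error estimate with exact gradients. We also use rejection sampling of slightly shifted Gaussians from function values, as in Chen et al. (2026), and absorption of estimation noise into the Brownian motion, as in Das et al. (2023). Randomizing the step size to obtain a global spectral gap follows Qin (2026).

## 2 Samplers with few rounds per iteration

### 2.1 The oracle model

Let $\mathcal U(\lambda,L)$ be the set of twice continuously differentiable $U:\mathbb R^d\to\mathbb R$ with $\lambda I\preceq\nabla^2U\preceq LI$. Write $\kappa=L/\lambda$ and $\pi_U\propto e^{-U}$.

A *query* is a pair $(q,v)\in\mathbb R^d\times\mathbb R^d$, and its answer is $(U(q),\partial_vU(q))$. We include the directional derivative so that Theorem 1 also covers idealized finite differences. Theorem 2 does not use it.

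**Definition 1.** A *$(k,m)$-proposal* takes a state $x$ and an independent random seed, makes $k$ rounds of at most $m$ queries, and returns a point $Y$. The queries of each round, and $Y$, are measurable functions of $x$, the seed and the answers of earlier rounds. These functions are defined for arbitrary real answers and may depend on $d,\lambda,L$. The law of $Y$ is denoted by $Q_U(x,\cdot)$.

**Definition 2.** A *$(k,m,N)$-sampler* on $\mathcal U(\lambda,L)$ is a family of $\pi_U$-invariant kernels $P_U$ for which there are $(k,m)$-proposals $Q^{(1)},\dots,Q^{(N)}$ with
$$P_U(x,A)\le\sum_{i=1}^NQ^{(i)}_U(x,A)\tag{1}$$
for all $U\in\mathcal U(\lambda,L)$, all Borel sets $A$ and all $x\notin A$.

Condition (1) holds whenever the chain either stays at $x$ or moves to one of $N$ candidates with laws $Q_U^{(i)}(x,\cdot)$. The candidates may be dependent, and the choice among them may use complete knowledge of $U$. The class contains:

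- naive and random-slice MALA, with $k=1$, and random-slice HMC with $k$ leapfrog steps;
- their multiple-try versions, and versions whose step size is chosen optimally for $U$ from a grid of $N$ values;
- every invariant kernel on $\mathbb R^d$ that can be simulated entirely in $k$ rounds.

With finite differences, the first two examples use $m+1$ queries per round, which affects only constants. Unadjusted algorithms, persistent momentum and preconditioners learned from the target are outside the class.

### 2.2 Measures of efficiency

Write $(\pi\otimes P)(dx,dy)=\pi(dx)P(x,dy)$. For a $\pi$-invariant kernel $P$ and $(X,Y)\sim\pi\otimes P$, the expected squared jump and the right spectral gap are
$$J(P)=\mathbb E\|Y-X\|^2,\qquad \mathrm{Gap}(P)=\inf_f\frac{\mathbb E\{f(Y)-f(X)\}^2}{2\,\mathrm{Var}_\pi(f)}.$$
For $U\in\mathcal U(\lambda,L)$ each coordinate has variance in $[1/L,1/\lambda]$, by the Cramér–Rao and Brascamp–Lieb inequalities. Hence
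$$\mathrm{Gap}(P)\le \frac{L\,J(P)}{2d},\qquad J(P)\le \frac{4d}{\lambda}.\tag{2}$$
At fixed $\kappa$, RWM with proposal variance $1/(Ld)$ has a gap of order $1/d$ (Andrieu et al., 2024). We therefore call $d\cdot\mathrm{Gap}(P)$ the *speed-up* of $P$.

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

## 3 An upper bound on the speed-up

### 3.1 Main result

Define
$$S_k(m,d)=\min\big\{m,\ m^{1/2}d^{1/2-1/(4k)},\ d^{2k/(2k+1)}\big\}.$$

**Theorem 1.** *Let $k,m,N\ge1$ and $d\ge2$. For every $(k,m,N)$-sampler on $\mathcal U(1/2,3/2)$ there is $U\in\mathcal U(1/2,3/2)$ such that*
$$J(P_U)\le C\log^2(dmN)\,S_k(m,d),\qquad \mathrm{Gap}(P_U)\le C\log^2(dmN)\,\frac{S_k(m,d)}{d}.$$

Reversibility is not assumed. Since the theorem controls $J$, the slow function is a coordinate, so the obstruction is not caused by a set of small probability. By rescaling, the gap bound holds on every class with $\kappa\ge3$.

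Informally, the first two terms for $k=1$ arise as follows. A blind jump of squared length $S$ raises the potential by order $S$, and invariance forces the chain to undo this increase. The $m$ answers reveal a component of the gradient of size about $m^{1/2}$. The candidate must therefore lie at distance at least $S/m^{1/2}$ from every query point. This distance cannot exceed the length of the jump, which gives $S\lesssim m$. On the targets below it cannot exceed about $d^{1/4}$ either, which gives $S\lesssim m^{1/2}d^{1/4}$.

For the third term, we hide a perturbation of the potential behind a gate that is closed at every distant point chosen blindly.

### 3.2 The hard targets

In this subsection $d$ is larger than a constant depending on $k$, and $\Lambda=\log(dmN)$. Take a length $\ell$ and an amplitude $a_0$ with $1\le\ell\le a_0\le\sqrt d$, and set
$$\eta=\frac{c_0\ell^2}{d\log d},\qquad a_j=a_0\eta^j\quad(j=1,\dots,k),$$
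where $c_0\le1/2$ is a small constant. We assume that, for a large constant $C_1$,
$$a_k\ge C_1\sqrt\Lambda,\qquad a_0\ell\ge C_1\sqrt{d\Lambda}.\tag{3}$$

Let $R=\ell\sqrt d$ and $\psi(u)\propto(1-\|u\|^2/R^2)_+^8$, normalized in $L^2(\mathbb R^d)$. Put $\Phi_z=\psi(\cdot-z)$ and $K(z,z')=\langle\Phi_z,\Phi_{z'}\rangle$. Given independent white noises $\xi_1,\dots,\xi_k$ on $\mathbb R^d$, define $W_j(z)=\xi_j(\Phi_z)$. These are $C^2$ Gaussian fields with covariance $K$, unit variance and correlation length of order $\ell$ (Lemma 6).

Independently of the fields, draw $\theta\sim N(0,I)$ and $X\mid\theta\sim N(\theta,I)$. Define
$$H(z)=\theta^\top z-\tfrac14\|z\|^2,\qquad G_0=a_0+\frac{H-d/2}{\ell},\qquad G_j=W_j+a_jK(X,\cdot)\quad(j\ge1).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[3/4,\infty)$. Fix a smooth, compactly supported $\varphi$ with $\varphi(u)=u$ on $[-1,1]$ and $\varphi(u)\le\max(u,0)$ everywhere. The gates and the potential are
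$$\Gamma_j=\prod_{i=0}^j\chi(G_i/a_i),\qquad F=\sum_{j=1}^ka_ja_{j-1}\,\Gamma_{j-1}\,\varphi(G_j/a_{j-1}),$$
$$U(z)=\tfrac12\|z\|^2-\theta^\top z-F(z).\tag{4}$$
Thus $U$ is determined by $(\theta,G)$, where $G=(G_1,\dots,G_k)$.

**Lemma 1.** *If $c_0$ is small enough, then with probability at least $0.9$ we have $\|\theta\|\le2\sqrt d$, $\{\Gamma_0>0\}\subset B(0,9\sqrt d)$ and $U\in\mathcal U(1/2,3/2)$.*

The next lemma says that $X$ is almost a draw from $\pi_U$, and that $\pi_U$ concentrates on
$$T=\{z:|G_j(z)-a_j|\le a_j/4\ \text{ for } j=0,\dots,k\}.$$

**Lemma 2.** *Let $\tilde\pi$ be the conditional law of $X$ given $(\theta,G)$. Then $e^{-U(z)}dz\propto w(z)\tilde\pi(dz)$ for a positive function $w$ that equals one on $T$. Under (3),*
$$\mathbb E\int_{T^c}(1+w)\,d\tilde\pi\le Ce^{-10\Lambda}.$$

All gates are open on $T$. Away from $X$, however, a proposal can open only one further gate per round, and only near a point that it has already queried.

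**Lemma 3.** *Assume (3), and run a $(k,m)$-proposal on $U$ from $X$. With probability at least $1-Cme^{-10\Lambda}$ the following holds. If $Y\in T$, there is a point $q$ with*
$$\|Y-q\|\le C\ell\sqrt\Lambda$$
*such that either $q=X$, or $q$ is a first-round query point with $\Gamma_0(q)>0$.*

The three terms of $S_k$ come from three choices: $F=0$, a wide first gate with $a_0=\sqrt d$, and a narrow first gate with $a_0=\ell$.

## 4 Proposals attaining the bound

### 4.1 Gaussian increments from function values

After rescaling we may take $L=1$, and after discarding processors we may take $m\le d$. Set
$$\delta=\frac1{10(k+1)d},\qquad r=\lceil7\log(1/\delta)\rceil,\qquad n=\lfloor m/(8r)\rfloor.$$

Suppose that $\beta\in\mathbb R^d$ is a known multiple of $\nabla U(q)$ or of $\nabla U(q)-\nabla U(q')$. A forward difference with step $s$ estimates $z^\top\nabla U(q)$ with error at most $s\|z\|^2/2$. Taking $s$ small as a function of $z$, four non-adaptive evaluations give a number $\hat\beta(z)$ with $|\hat\beta(z)-\beta^\top z|\le\delta$.

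**Algorithm 1** (approximate draw from $N(\sigma\beta,\sigma^2I)$).

1. Draw $z_1,\dots,z_r\sim N(0,I)$ independently, and compute all $\hat\beta(z_i)$ in one round.
2. Mark each $z_i$ independently with probability $\min\{1,e^{\hat\beta(z_i)-1}\}$.
3. Let $Z$ be the first marked vector, or $0$ if there is none. Return $\sigma Z$.

**Lemma 4.** *Let $\phi$ be the standard Gaussian density. The law of $Z$ dominates the measure $(1-3\delta)\,\phi(z-\beta)\mathbf 1\{\beta^\top z\le1\}\,dz$.*

A small drift can thus be applied with $O(\log d)$ evaluations, provided that Gaussian noise is added with it.

### 4.2 A zeroth-order Picard proposal

We run $k$ Picard iterations for the Langevin diffusion, and count the noise of Algorithm 1 as part of the driving Brownian motion. The noise of the last round arrives too late to influence any query, so it is assigned to a short additional time interval.

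Define
$$\underline S_k(m,d)=\min\big\{S_k(m,d),\ (m^{k-1}d^{k+1})^{1/(2k+1)}\big\}.$$
Assume $n\ge1$ and write $S=\underline S_k(n,d)$. For a level $p\in[\log d,2d]$ and a small constant $\gamma\le1/2$, put
$$t=\frac{\gamma^2S}{pd},\qquad h=\frac tn,\qquad \vartheta=\frac{\gamma^3S^2}{pnd},\qquad\tau=\vartheta^k.$$
Let $v_j=\vartheta^j$ for $j\ge1$ and $v_0=2t-\sum_{j=1}^{k-1}v_j$. Since $\vartheta\le\gamma t$, we have $v_0\in[t,2t]$.

**Algorithm 2** (the proposal $Q_p$ from $x$).

1. Draw $Z_0^0,\dots,Z^0_{n-1}\sim N(0,v_0I/n)$ independently. Set $X_i^0=x+\sum_{l<i}Z_l^0$ for $0\le i\le n$.
2. For $j=1,\dots,k$, let $D_i^j=\nabla U(X_i^{j-1})-\nabla U(X_i^{j-2})$, omitting the second term when $j=1$. Using Algorithm 1, draw in parallel
$$Z_i^j\sim N(-hD_i^j,\ v_jI/n),\qquad 0\le i<n.$$
Set $X_i^j=X_i^{j-1}+\sum_{l<i}Z_l^j$ for $0\le i\le n$.
3. During round $k$, also draw $Z_i'\sim N(-\tau\nabla U(X_n^{k-1})/n,\ \tau I/n)$ for $0\le i<n$, using Algorithm 1.
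4. Return $Y=X_n^k+\sum_{i<n}Z_i'$.

No gradient is ever formed. Each round uses at most $8nr\le m$ function values, so $Q_p$ is a $(k,m)$-proposal.

Let $R_s$ be the time-$s$ transition kernel of the diffusion $dX_s=-\nabla U(X_s)ds+\sqrt2\,dB_s$.

**Proposition 1.** *Let $\gamma$ be small and $d$ large, depending only on $k$. For all $U\in\mathcal U(\lambda,1)$, all $p\in[\log d,2d]$ and all Borel $A\subset\mathbb R^d\times\mathbb R^d$,*
$$(\pi_U\otimes Q_p)(A)\ge\tfrac16(\pi_U\otimes R_{t+\tau})(A)-e^{-5p}.$$

### 4.3 The optimal speed-up

Mixing the Metropolis–Hastings kernels of $O(\log d)$ levels with RWM gives the following result.

**Theorem 2.** *For each $k\ge1$ there is $d_0$ with the following property. If $d\ge\max\{d_0,\kappa\}$ and $m\ge1$, there is a reversible $(k,m,1)$-sampler on $\mathcal U(\lambda,L)$ whose proposal uses only function values and which satisfies, for every $U\in\mathcal U(\lambda,L)$,*
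$$\mathrm{Gap}(P_U)\ge\frac{c\,\underline S_k(m,d)}{\kappa\, d\log^4d}.$$

We have $\underline S_k=S_k$ if $k=1$, if $m\le d^{(k+1)/(k+2)}$, or if $m\ge d$. Theorems 1 and 2 therefore give the next statement.

**Corollary 1.** *Fix $k$ and $\kappa\ge3$, and let $m$ and $N$ be at most polynomial in $d$. In each of these three cases, up to powers of $\log d$,*
$$\sup_{(k,m,N)\text{-samplers}}\ \inf_{U\in\mathcal U(\lambda,L)}\ d\cdot\mathrm{Gap}(P_U)\ \asymp\ S_k(m,d).$$
*In particular, the optimal speed-up is $\min\{m,m^{1/2}d^{1/4},d^{2/3}\}$ for $k=1$, and the optimal gap is $d^{-1/(2k+1)}$ for $m\ge d$.*

**Remark 1** (Where to evaluate). Suppose that $k=1$ and all queries lie within distance $d^{1/4}$ of the current state, as in random-slice MALA. Lemma 3, with the parameters of Case 2 in Appendix A.4, then bounds the jump directly and gives $J(P_U)\le C\Lambda^3d^{1/2}$. Any polynomial gain from more than $d^{1/2}$ processors therefore requires evaluations far from the current state.

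**Remark 2** (Open cases). For $k\ge2$ and $d^{(k+1)/(k+2)}<m<d$, the two bounds differ. We also do not know the optimal speed-up when the accept–reject step must fit within a prescribed number of rounds. Theorem 1 remains valid in that setting.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $D=C\sqrt{d\log d}/\ell$ with $C$ large. With probability at least $0.9$, we have $\|\theta\|\le2\sqrt d$ and
$$\|\nabla G_j\|\le D,\qquad\|\nabla^2G_j\|\le D/\ell\qquad\text{on }B(0,9\sqrt d),\quad j=0,\dots,k.$$
For $j\ge1$ this follows from Lemma 6(ii), Markov's inequality and $a_j\le\sqrt d$. For $j=0$ it follows from $\nabla G_0(z)=(\theta-z/2)/\ell$. We work on this event.

If $\Gamma_0(z)>0$, then $H(z)>d/2-3a_0\ell/4\ge-d/4$. Since $H(z)=\|\theta\|^2-\|z-2\theta\|^2/4$, this gives $\|z\|\le(4+\sqrt{17})\sqrt d$. Hence $F$ is supported in the interior of $B(0,9\sqrt d)$.

The amplitudes decrease and satisfy $a_i\le\sqrt d\le D\ell$, so $D/(\ell a_i)\le D^2/a_i^2$. On the ball, each factor of $\Gamma_{j-1}\varphi(G_j/a_{j-1})$ is therefore bounded by $C$, with gradient at most $CD/a_{j-1}$ and Hessian at most $CD^2/a_{j-1}^2$. The product rule gives
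$$\|\nabla^2F\|\le C\sum_{j=1}^k\frac{a_j}{a_{j-1}}D^2\le Cc_0,$$
which is at most $1/2$ for small $c_0$. ∎

### A.2 Proof of Lemma 2

By the Cameron–Martin formula, the law of $W_j+a_jK(z,\cdot)$ has density $g\mapsto\exp\{a_jg(z)-a_j^2/2\}$ with respect to the law of $W_j$. Bayes' formula gives
$$\tilde\pi(dz)\propto\exp\Big\{-\tfrac12\|z\|^2+\theta^\top z+\sum_{j=1}^ka_jG_j(z)\Big\}dz.$$
So we may take $w=\exp(F-\sum_{j\ge1}a_jG_j)$.

On $T$ all gates equal one, and $0\le G_j\le5a_j/4\le a_{j-1}$ for $j\ge1$. Hence $w=1$ on $T$. Everywhere, $F\le\sum_{j\ge1}a_j(G_j)_+$, so
$$\max\{1,w\}\le\bar w:=\prod_{j=1}^k\exp\{a_j(G_j)_-\}.$$
It suffices to bound $\mathbb E[\bar w(X);X\notin T]$.

The variables $G_0(X),\dots,G_k(X)$ are independent, and $G_j(X)\sim N(a_j,1)$ for $j\ge1$. If $V\sim N(a,1)$, then $\mathbb E[e^{aV_-};V<0]=e^{-a^2/2}/2$. Consequently
$$\mathbb E e^{aV_-}\le2,\qquad\mathbb E[e^{aV_-};|V-a|>a/4]\le3e^{-a^2/32}.$$

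For $j=0$, write $X=\theta+g$. Then $H(X)=\frac34\|\theta\|^2+\frac12\theta^\top g-\frac14\|g\|^2$ is a sum of $d$ independent sub-exponential variables, and its mean is $d/2$. As $a_0\ell\le d$, Bernstein's inequality gives
$$\Pr\{|G_0(X)-a_0|>a_0/4\}\le2e^{-c(a_0\ell)^2/d}.$$
Summing over the $k+1$ ways in which $X$ can fall outside $T$, and using (3), proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $\rho=C_2\ell\sqrt\Lambda$, and regard $Y$ as the only query point of round $k+1$. We show that, with the stated probability, the following holds for all $j\in\{1,\dots,k\}$ and all query points $z$:

($*$) If $\Gamma_j(z)>0$, then $z$ is within distance $\rho$ of $X$, or of a query point $q$ from an earlier round with $\Gamma_{j-1}(q)>0$.

Fix $j$ and the index of the query $z$. Condition on the seed, $X$, $\theta$ and $(W_i)_{i\ne j}$. The function $\Gamma_{j-1}$ is then fixed. Call a query $(q,v)$ *active* if $\Gamma_{j-1}(q)>0$.

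At an inactive query both $\Gamma_{j-1}$ and its gradient vanish, because $\Gamma_{j-1}\ge0$. Every summand of $F$ that involves $G_j$ contains the factor $\Gamma_{j-1}$. The answer to an inactive query therefore does not depend on $\xi_j$. The answer to an active query is a function of $\xi_j(\Phi_q)$ and $\xi_j(\partial_v\Phi_q)$.

Thus $z$ is determined by at most $2km$ adaptive linear measurements of $\xi_j$. Their test functions are supported in the balls $B(q,R)$ around the active queries of earlier rounds. Let $\Pi$ be the projection onto their span. By Lemma 5, except with probability $2e^{-10\Lambda}$,
$$G_j(z)\le a_jK(X,z)+C\sqrt{m+\Lambda}\,\|\Pi\Phi_z\|+C\sqrt\Lambda.$$
If $z$ is farther than $\rho$ from $X$ and from all those active queries, Lemma 6(i) gives
$$K(X,z)^2\le Ce^{-cC_2^2\Lambda},\qquad\|\Pi\Phi_z\|^2\le Cme^{-cC_2^2\Lambda}.$$
For large $C_2$ it follows that $G_j(z)\le C\sqrt\Lambda$. By (3) this is at most $a_j/4$, so $\Gamma_j(z)=0$. A union bound over $j$ and the queries proves ($*$).

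If $Y\in T$, then $\Gamma_k(Y)=1$. Apply ($*$) successively with $j=k,k-1,\dots,1$, starting from $Y$. Each step moves by at most $\rho$, and either reaches $X$ or passes to an earlier round. After at most $k$ steps we reach $X$ or a first-round query with $\Gamma_0>0$. ∎

### A.4 Proof of Theorem 1

By (2), it suffices to bound $J$, and $J\le8d$ always. We may therefore assume that $d$ is large. We produce one target for each term of $S_k$, and the theorem follows by choosing the best of the three.

**Step 1: information on $\theta$.** The vector $\zeta=\theta-X/2$ has law $N(0,I/2)$ and is independent of $(X,W_1,\dots,W_k)$. For every $z$,
$$H(z)-H(X)=\zeta^\top(z-X)-\tfrac14\|z-X\|^2.\tag{5}$$
Run one of the $N$ proposals from $X$, and condition on its seed, $X$ and the fields. The answer to $(q,v)$ is then a function of $\zeta^\top q$ and $\zeta^\top v$, and the first-round query points are fixed. By Lemma 5, with probability at least $1-Cme^{-10\Lambda}$,
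$$|\zeta^\top(q-X)|\le C\sqrt\Lambda\,\|q-X\|,\qquad|\zeta^\top(Y-q)|\le C\sqrt{m+\Lambda}\,\|Y-q\|\tag{6}$$
for $q=X$ and for every first-round query point $q$.

**Step 2: a pathwise bound.** In each of the following cases we find deterministic $M>0$ and $\alpha\in\{0,8\}$ such that, with probability at least $1-Cme^{-10\Lambda}$,
$$X,Y\in T\quad\Longrightarrow\quad\Delta(X,Y):=\|Y-X\|^2+\alpha\{H(Y)-H(X)\}\le M.\tag{7}$$
When $\alpha=8$, identity (5) gives $\Delta(X,Y)=8\zeta^\top(Y-X)-\|Y-X\|^2$. Below, $C_3$ is a constant that is large in terms of $c_0$ and $C_1$.

*Case 1.* Replace $F$ by $0$ and $T$ by $\mathbb R^d$, and discard the fields. Then $\tilde\pi=\pi_U=N(\theta,I)$ and $w=1$. The second bound of (6), with $q=X$, gives (7) with $\alpha=8$ and $M=C(m+\Lambda)$.

*Case 2.* Take $a_0=\sqrt d$ and $\ell^2=C_3\Lambda^2d^{1-1/(2k)}$, and suppose that $\ell^2\le d$. Then $a_k\ge(c_0C_3\Lambda)^k$ and $a_0\ell\ge\sqrt{C_3d}\,\Lambda$, so (3) holds. With $q$ from Lemma 3, the bounds (6) give
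$$\zeta^\top(Y-X)\le C\sqrt\Lambda\,\|Y-X\|+C\ell\sqrt{\Lambda(m+\Lambda)}.$$
Thus (7) holds with $\alpha=8$ and
$$M=C\Lambda\ell\sqrt m\le C\Lambda^2m^{1/2}d^{1/2-1/(4k)}.$$

*Case 3.* Take $a_0=\ell$ and $\ell^2=C_3\Lambda d^{2k/(2k+1)}$, and suppose that $\ell^2\le d$. Then $a_k\ge\sqrt{C_3\Lambda}\,(c_0C_3)^k$ and $a_0\ell\ge C_3\Lambda\sqrt d$, so (3) holds. Let $q$ be given by Lemma 3. Since $X\in T$ and $\Gamma_0(q)>0$, we have $H(q)-H(X)\ge-\ell^2$. By (5) and (6),
$$\tfrac14\|q-X\|^2\le\ell^2+C\sqrt\Lambda\,\|q-X\|.$$
Hence $\|Y-X\|\le C\ell\sqrt\Lambda$, and (7) holds with $\alpha=0$ and $M=C\Lambda^2d^{2k/(2k+1)}$.

**Step 3: choosing a target.** Let $\mathcal B=\{(x,y)\in T\times T:\Delta(x,y)>M\}$. This set is determined by $(\theta,G)$ and does not meet the diagonal. Given $(\theta,G)$, the pair $(X,Y)$ generated by the $i$th proposal has law $\tilde\pi\otimes Q_U^{(i)}$. By (7) and Lemma 2,
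$$\mathbb E\Big[\int_{T^c}(1+w)\,d\tilde\pi+\sum_{i=1}^N(\tilde\pi\otimes Q_U^{(i)})(\mathcal B)\Big]\le CNme^{-10\Lambda}\le Cd^{-10}.$$
By Markov's inequality, we can fix $(\theta,G)$ such that the bracket is at most $d^{-2}$ and the conclusion of Lemma 1 holds. In Case 1, only $\|\theta\|\le2\sqrt d$ is required from that conclusion.

Write $\pi=\pi_U$. Since $\int w\,d\tilde\pi\ge\tilde\pi(T)\ge1/2$, we have $\pi(T^c)\le2d^{-2}$, and $\pi\le2\tilde\pi$ on $T$. Condition (1) then gives $(\pi\otimes P_U)(\mathcal B)\le2d^{-2}$.

By invariance, both marginals of $\pi\otimes P_U$ equal $\pi$. Therefore
$$(\pi\otimes P_U)(\Delta>M)\le6d^{-2},\qquad\int\Delta\,d(\pi\otimes P_U)=J(P_U).$$
The measure $\pi$ is $1/2$-strongly log-concave and gives mass at least $1/2$ to $B(0,9\sqrt d)$. Concentration of the norm yields $\int\|z\|^4d\pi\le Cd^2$. Together with $\|\theta\|\le2\sqrt d$, this gives $\int\Delta^2\,d(\pi\otimes P_U)\le Cd^2$. By Cauchy–Schwarz,
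$$J(P_U)\le M+Cd\,(6d^{-2})^{1/2}\le M+C.$$

**Step 4: the remaining parameters.** If $\ell^2>d$ in Case 3, the desired bound follows from $J\le8d$. If $\ell^2>d$ in Case 2, the target of Case 1 satisfies
$$J(P_U)\le C\min\{m+\Lambda,d\}\le C\Lambda\sqrt{md}\le C\Lambda\ell\sqrt m,$$
which is the bound of Case 2. ∎

### A.5 Proof of Lemma 4

Let $a$ be the probability that $z_1$ is marked. By symmetry of $\beta^\top z_1$ and the Gaussian moment generating function,
$$\tfrac17\le\tfrac12e^{-1-\delta}\le a\le e^{\delta-1+\|\beta\|^2/2}.$$
In particular $(1-a)^r\le\delta$. On the event that some vector is marked, $Z$ has sub-probability density
$$\frac{1-(1-a)^r}{a}\,\phi(z)\min\{1,e^{\hat\beta(z)-1}\}.$$
When $\beta^\top z\le1$, the minimum is at least $e^{\beta^\top z-1-\delta}$. The density is then at least $(1-\delta)e^{-2\delta}\phi(z-\beta)\ge(1-3\delta)\phi(z-\beta)$. ∎

### A.6 Proof of Proposition 1

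The definition of $S$ gives $S\le n\le d$, $S^2\le nd^{1-1/(2k)}$ and $S^{2k+1}\le n^{k-1}d^{k+1}$. Substitution shows that $t^2\le\vartheta\le t\le1$, $\tau\le t$ and
$$\max\Big\{\frac{t^2d}{n\vartheta},\ \frac{td}n,\ t^3\vartheta^{k-1}d,\ \tau^2d\Big\}\le\frac\gamma p.\tag{8}$$
Let $\hat Q$ be the ideal version of Algorithm 2, in which all Gaussian draws are exact. Throughout, $x\sim\pi=\pi_U$.

**Step 1: a continuous-time representation.** For $0\le j<k$, realize the centred parts of the $Z_i^j$ as increments of independent Brownian motions $B^j$ on $[0,t]$, scaled so that $B_t^j\sim N(0,v_jI)$. Then $B=2^{-1/2}\sum_{j<k}B^j$ is a standard Brownian motion for the filtration generated by $x$ and all the $B^j$. Extend it independently to $[0,t+\tau]$.

Define the adapted drift
$$b_s=\begin{cases}\nabla U(X_i^{k-1}),&ih\le s<(i+1)h,\ \ i<n,\\ \nabla U(X_n^{k-1}),&t\le s\le t+\tau,\end{cases}$$
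and set $\bar X_s=x-\int_0^sb_u\,du+\sqrt2B_s$. The $D_i^j$ telescope in $j$, so
$$\bar X_{ih}=X_i^{k-1}-h\sum_{l<i}D_l^k.\tag{9}$$
Given $x$ and the $B^j$, both $\bar X_{t+\tau}$ and the ideal output have law $N(\bar X_t-\tau\nabla U(X_n^{k-1}),2\tau I)$. Hence $(x,\bar X_{t+\tau})\sim\pi\otimes\hat Q$.

**Step 2: a good event.** For $a\in\mathbb R^d$, smoothness gives
$$1=\mathbb E e^{U(x)-U(x-a)}\ge\mathbb Ee^{a^\top\nabla U(x)-\|a\|^2/2}.$$
Thus $\mathbb Ee^{a^\top\nabla U(x)}\le e^{\|a\|^2/2}$. Integrating over $a\sim N(0,I/2)$ yields $\mathbb Ee^{\|\nabla U(x)\|^2/4}\le2^{d/2}$.

Let $E$ be the event on which the following three bounds hold:

- $\|\nabla U(x)\|\le C\sqrt d$;
- $\sup_{s\le t}\|B^j_s\|\le C\sqrt{v_jd}$ for all $j<k$;
- the oscillation of $B$ is at most $C\sqrt{hd}$ on each grid interval, and at most $C\sqrt{\tau d}$ on $[t,t+\tau]$.

For large $C$, Gaussian tail bounds give $\Pr(E^c)\le Cde^{-20d}\le Cde^{-10p}$.

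On $E$ we have $\|D_i^1\|\le C\sqrt d$. For $1\le j<k$,
$$\|D_i^{j+1}\|\le\|X_i^j-X_i^{j-1}\|\le C\sqrt{\vartheta^jd}+t\max_l\|D_l^j\|.$$
Since $t^2\le\vartheta$, induction gives $\|D_i^j\|^2\le C\vartheta^{j-1}d$ for all $i\le n$ and $j\le k$. In particular $\|b_s\|\le C\sqrt d$.

By (9), on $E$ we have $\|b_s-\nabla U(\bar X_s)\|^2\le C(t^2\vartheta^{k-1}+h)d$ for $s<t$. The same bound holds for $s\ge t$ with $\tau$ in place of $h$. Using (8),
$$\int_0^{t+\tau}\|b_s-\nabla U(\bar X_s)\|^2ds\le C\big(t^3\vartheta^{k-1}+t^2/n+\tau^2\big)d\le\epsilon,\tag{10}$$
where $\epsilon=C\gamma/p$.

On $E$, the standardized mean $\beta$ of $Z_i^j$, $j\ge1$, satisfies $\|\beta\|^2\le Ct^2d/(n\vartheta)$. That of $Z_i'$ satisfies $\|\beta\|^2\le C\tau d/n$. By (8), after enlarging the constant in $\epsilon$, both are at most $\epsilon$. We take $\gamma$ small enough that $\epsilon\le1/(80p)$.

**Step 3: from $Q_p$ to $\hat Q$.** Algorithm 1 is called $(k+1)n$ times, and $(1-3\delta)^{(k+1)n}\ge1/2$. Apply Lemma 4 to each call in turn, conditionally on the earlier ones. The joint law of $x$ and all increments then dominates one half of the ideal law, restricted to the event that $\beta^\top Z\le1$ in every call.

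In an ideal call, $\beta^\top Z\sim N(\|\beta\|^2,\|\beta\|^2)$ given the past. If $\|\beta\|^2\le\epsilon$, this exceeds one with probability at most $e^{-1/(8\epsilon)}\le e^{-10p}$. Therefore
$$(\pi\otimes Q_p)(A)\ge\tfrac12(\pi\otimes\hat Q)(A)-Cde^{-10p}.\tag{11}$$

**Step 4: from $\hat Q$ to the diffusion.** Let $\tilde X$ follow $\bar X$ until the running integral in (10) first exceeds $\epsilon$. After that time, let it solve the Langevin equation driven by $B$. Then $\tilde X=\bar X$ on $E$, and
$$d\tilde X_s=-\{\nabla U(\tilde X_s)+u_s\}ds+\sqrt2\,dB_s,\qquad\int_0^{t+\tau}\|u_s\|^2ds\le\epsilon,$$
for an adapted process $u$.

Put $\mathcal Z=\exp\{2^{-1/2}\int u_s^\top dB_s-\frac14\int\|u_s\|^2ds\}$. By Girsanov's theorem, $(x,\tilde X_{t+\tau})$ has law $\pi\otimes R_{t+\tau}$ under the measure $\Pr^*$ with density $\mathcal Z$. Moreover $\mathbb E\mathcal Z^{1+a}\le e^{a(1+a)\epsilon/4}$ for $a>0$. Taking $a=1/\epsilon$ gives
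$${\Pr}^*(\mathcal Z>e)\le e^{-a}\,\mathbb E\mathcal Z^{1+a}\le e^{-1/(2\epsilon)}.$$
Since $\Pr\ge e^{-1}\Pr^*$ on $\{\mathcal Z\le e\}$,
$$(\pi\otimes\hat Q)(A)\ge e^{-1}(\pi\otimes R_{t+\tau})(A)-e^{-1/(2\epsilon)}-\Pr(E^c).$$
Combine this with (11). As $1/(2e)>1/6$, and $Cde^{-10p}\le e^{-5p}$ for $p\ge\log d$ and large $d$, the proposition follows. ∎

### A.7 Proof of Theorem 2

We may assume $L=1$. We may also assume $m\le d$, because $\underline S_k(m,d)$ is constant for $m\ge d$.

If $n=0$, then $m\le C\log d$. In this case RWM suffices, since its gap is at least $c/(\kappa d)$ by Lemma 7. Otherwise $S\ge(n/m)\underline S_k(m,d)\ge c\,\underline S_k(m,d)/\log d$.

Let $P_p$ be the Metropolis–Hastings kernel with proposal $Q_p$. Off the diagonal, $\pi\otimes P_p$ is the minimum of $\pi\otimes Q_p$ and its transpose (Tierney, 1998). For $A\subset\mathbb R^d$, split $A\times A^c$ according to which of these two measures is smaller, and apply Proposition 1 to each part. Since $\pi\otimes R_{t+\tau}$ is symmetric,
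$$(\pi\otimes P_p)(A\times A^c)\ge\tfrac16(\pi\otimes R_{t+\tau})(A\times A^c)-2e^{-5p}.\tag{12}$$

Let $P$ be the uniform mixture of RWM with proposal variance $1/d$ and the kernels $P_p$ with $p=2^i\log d\le2d$, $i\ge0$. It has $O(\log d)$ components. It is a reversible $(k,m,1)$-sampler, whose proposal is the corresponding mixture of proposals.

Put $\omega=\{S/(\kappa d\log d)\}^{1/2}$. Since $\kappa\le d$, we have $d^{-2}\le\omega\le\kappa^{-1/2}$. Take a set $A$ with $\pi(A)=e^{-u}\le1/2$.

Suppose first that $u\le d$, and let $p$ be the smallest level with $p\ge u$. Then $u/p\ge c/\log d$, and Lemma 7(i)–(ii) gives
$$(\pi\otimes R_{t+\tau})(A\times A^c)\ge c\,\pi(A)\min\{1,\sqrt{tu/\kappa}\}\ge c\,\omega\,\pi(A).$$
The error term in (12) is at most $2d^{-4}\pi(A)$. For large $d$ it follows that $(\pi\otimes P_p)(A\times A^c)\ge c\,\omega\,\pi(A)$.

If $u>d$, Lemma 7(i) and (iii) show that the corresponding quantity for RWM is at least $c\kappa^{-1/2}\pi(A)\ge c\,\omega\,\pi(A)$.

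In both cases $(\pi\otimes P)(A\times A^c)\ge c\,\omega\,\pi(A)/\log d$. Lemma 7(iv) gives $\mathrm{Gap}(P)\ge cS/(\kappa d\log^3d)$, which proves the theorem. ∎

## Appendix B. Technical results

### B.1 Adaptive Gaussian measurements

**Lemma 5.** *Let $\xi$ be an isonormal Gaussian process on a separable Hilbert space, and let $\Lambda\ge1$. Let $f_1,\dots,f_{n+1}$ be chosen adaptively, with $f_i$ a measurable function of $\xi(f_1),\dots,\xi(f_{i-1})$. Let $\Pi$ be the projection onto the span of $f_1,\dots,f_n$. With probability at least $1-2e^{-10\Lambda}$,*
$$|\xi(f_{n+1})|\le C\sqrt{n+\Lambda}\,\|\Pi f_{n+1}\|+C\sqrt\Lambda\,\|f_{n+1}\|.$$

*Proof.* Let $e_i$ be the normalized component of $f_i$ orthogonal to its predecessors, with $e_i=0$ if that component vanishes. By successive Gaussian conditioning, $\xi(e_i)$ is standard normal given the earlier measurements whenever $e_i\ne0$.

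Hence $\sum_{i\le n}\xi(e_i)^2$ is stochastically dominated by $\chi^2_n$, and it is at most $C(n+\Lambda)$ except with probability $e^{-10\Lambda}$. Likewise $|\xi(e_{n+1})|\le C\sqrt\Lambda$ except with probability $e^{-10\Lambda}$. Expand $f_{n+1}$ in the $e_i$ and apply Cauchy–Schwarz. ∎

### B.2 The random field

**Lemma 6.** *Let $d\ge2$ and $1\le\ell\le\sqrt d$. Let $\Phi$, $K$ and $W=W_1$ be as in Section 3.2.*

*(i) For all $z$ and $q$, $\|\Phi_z\mathbf 1_{B(q,R)}\|^2\le Ce^{-c\|z-q\|^2/\ell^2}$.*

*(ii) The field $W$ has a $C^2$ version. For $j=1,2$,*
$$\mathbb E\sup_{\|z\|\le9\sqrt d}\|\nabla^jW(z)\|\le C\ell^{-j}\sqrt{d\log d},\qquad\sup_{x,z}\|\nabla^j_zK(x,z)\|\le C\ell^{-j}.$$

*Proof.* The function $\psi^2$ is the density of $u=R(\omega_1,\dots,\omega_d)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^{d+34}$. Set
$$b=1-\|u\|^2/R^2=\sum_{i>d}\omega_i^2\sim\mathrm{Beta}(17,d/2).$$
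For every unit vector $e$ we have $\Pr(|e^\top\omega|\ge s)\le2e^{-ds^2/2}$.

(i) Let $v=q-z$. The left side equals $\Pr(\|u-v\|\le R)$, and on this event $\|v\|^2\le R^2b+2u^\top v$. So either $\omega_i^2\ge\|v\|^2/(68R^2)$ for some $i>d$, or $u^\top v\ge\|v\|^2/4$. The tail bound and $R^2=\ell^2d$ give the claim.

(ii) Consider a derivative of $\psi$ of order $j\le4$ along unit vectors. It equals $\psi$ times a sum of boundedly many terms with bounded coefficients. Each term is $(R^2b)^{-i}$ times a product of $2i-j$ factors of the form $e^\top u$, where $j/2\le i\le j$.

We have $\mathbb Eb^{-16}\le Cd^{16}$, and each $e^\top u/\ell$ is sub-Gaussian with an absolute constant. By Hölder's inequality, the derivative has $L^2$ norm at most
$$C\max_i\,(d/R^2)^i\ell^{2i-j}=C\ell^{-j}.$$
This gives the bound on $K$ by Cauchy–Schwarz, and the $C^2$ version by Kolmogorov's criterion.

For $j=1,2$, consider the Gaussian process $\ell^j\partial_e^jW(z)$, indexed by $\|z\|\le9\sqrt d$ and $\|e\|=1$. It has bounded variance, and its canonical metric is at most $C(\|z-z'\|/\ell+\|e-e'\|)$. Its covering numbers at scale $s$ are therefore at most $(C\sqrt d/s)^{2d}$. Dudley's inequality bounds its expected supremum by $C\sqrt{d\log d}$. ∎

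### B.3 Known conductance estimates

**Lemma 7.** *Let $U\in\mathcal U(1/\kappa,1)$ and $\pi=\pi_U$, and let $P$ be $\pi$-reversible. Say that $P$ is $(s,a)$-close coupling if $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-a$ whenever $\|x-y\|\le s$.*

*(i) If $P$ is $(s,a)$-close coupling and $0<\pi(A)\le1/2$, then*
$$(\pi\otimes P)(A\times A^c)\ge c\,a\,\pi(A)\min\big\{1,\ s\sqrt{\log(1/\pi(A))/\kappa}\big\}.$$

*(ii) The kernel $R_t$ is $\pi$-reversible and $(\sqrt t,1/2)$-close coupling.*

*(iii) RWM with proposal variance $1/d$ is $(c/\sqrt d,c)$-close coupling.*

*(iv) If $(\pi\otimes P)(A\times A^c)\ge\omega\,\pi(A)$ whenever $\pi(A)\le1/2$, then $\mathrm{Gap}(P)\ge\omega^2/2$.*

Parts (i) and (iii) are proved in Andrieu et al. (2024), and (iv) is Cheeger's inequality. Part (ii) follows from Pinsker's inequality and the bound $\mathrm{KL}(R_t(x,\cdot)\mid R_t(y,\cdot))\le\|x-y\|^2/(4t)$, which is the log-Harnack inequality for convex potentials (Bakry et al., 2014).
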